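# Learning the Sheaf at Infinite Width: A Random, Evolving Neural Tangent Kernel for Sheaf Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural tangent kernel of a sheaf convolutional network has so far been derived only when the sheaf and the stalk weights are frozen. We remove both restrictions. The limiting kernel is then random and changes during training. For smooth activations and any depth, we identify the limiting training dynamics and prove that a network of width $m$ follows them with error $m^{-1/2+\varepsilon}$. Under explicit conditions, which leave the restriction maps unconstrained, this bound holds for all time and the loss decays exponentially. With unconstrained stalk weights, training can fail even though the initial kernel is positive definite. Finally, we give a task that networks of depth $L$ and arbitrarily large width learn from $O(L^2\log L)$ samples, while every kernel method needs $\Omega(2^L)$.

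## 1 Introduction

Graph convolutional networks alternate diffusion along a graph with learned transformations of the features. Sheaf convolutional networks (Hansen & Gebhart, 2020) replace graph diffusion by diffusion on a cellular sheaf, which can counter oversmoothing and heterophily. They have two additional kinds of parameters: the restriction maps of the sheaf, and matrices $B_l$ acting on its stalks. In practice both are learned (Bodnar et al., 2022).

The neural tangent kernel (Jacot et al., 2018) describes the training of wide networks. It is known for a fixed graph operator (Du et al., 2019; Sabanayagam et al., 2023), and it is deterministic and constant in time for a large class of architectures (Yang & Littwin, 2021). Gebhart (2022, Proposition 3.2) gives a formula for sheaf convolutional networks, assuming that the sheaf and the $B_l$ are fixed. These parameters do not grow in number with the width, so the usual theory does not apply when they are trained.

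The closest work on such parameters concerns bottlenecks. Liu et al. (2020) observed that a narrow layer can make the tangent kernel nonconstant. Littwin et al. (2021) derived limiting equations, of the same type as ours, for one hidden layer placed after a bottleneck. They give no rate or long-time result, and they leave deeper networks open.

In this paper we allow the operator in every layer of a deep network to be learned. Proposition 3.1 computes the kernel at initialization. Our main result, Proposition 3.2, describes the whole training trajectory with an error bound. Proposition 3.3 gives conditions for fitting the labels, and Proposition 3.4 shows that no fixed kernel can replace the limit we obtain.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\odot$ for the entrywise product. Constants $C$ may depend on the data and the depth, but not on the width. An activation $\sigma$ is *regular* if it is smooth and each derivative of order at least one is bounded. The identity, tanh, softplus and GELU are regular.

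## 2 Sheaf Neural Networks

### 2.1 Cellular Sheaves

A cellular sheaf $\mathcal F$ on a graph assigns a vector space, called a stalk, to each vertex and edge. It also assigns a linear restriction map $\mathcal F_{v\trianglelefteq e}:\mathcal F(v)\to\mathcal F(e)$ to each incident pair. We take all vertex stalks to be $\mathbb R^k$. The sheaf Laplacian (Hansen & Ghrist, 2019) is the symmetric matrix defined by
$$x^\top L_{\mathcal F}\,x=\sum_{e=uv}|\mathcal F_{v\trianglelefteq e}x_v-\mathcal F_{u\trianglelefteq e}x_u|^2 .$$
If $D$ is its block diagonal, then $0\preceq L_{\mathcal F}\preceq2D$. The normalized Laplacian $\tilde L_{\mathcal F}=(I+D)^{-1/2}L_{\mathcal F}(I+D)^{-1/2}$ therefore has spectrum in $[0,2]$. It depends smoothly on the restriction maps.

### 2.2 Diffusion and Trainable Sheaf Convolutional Networks

We use diffusion operators $\mathcal D=I-\alpha L_{\mathcal F}$ or $\mathcal D=I-\alpha\tilde L_{\mathcal F}$. Finitely many training and test sheaves are treated as one sheaf on the disjoint union of their graphs. Let $X\in\mathbb R^{N\times d}$ be the input signal, where $N$ is $k$ times the number of vertices. Let $R\in\mathbb R^{q\times N}$ be a linear readout, such as selection of nodes or summation over each graph.

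Let $\theta\in\mathbb R^p$ collect the trainable parameters of the restriction maps and of the $k\times k$ matrices $B_l$. Put
$$A_l(\theta)=\mathcal D_l(\theta)(I\otimes B_l(\theta))\quad(l\le L),\qquad A_{L+1}(\theta)=R\,\mathcal D_{L+1}(\theta)(I\otimes B_{L+1}(\theta)).$$
We assume only that each $A_l$ is smooth in $\theta$. For example, the restriction maps may be free matrices, or outputs of a smooth network of fixed size applied to the input features.

**Definition 2.1.** Let $d_0=d$, $d_1=\dots=d_L=m$ and $d_{L+1}=1$. The network of width $m$ is
$$X_0=X,\qquad Z_l=A_l(\theta)X_{l-1}W_l/\sqrt{d_{l-1}},\qquad X_l=\sigma(Z_l),\qquad f(\theta,W)=Z_{L+1}\in\mathbb R^q. \tag{1}$$
The matrices $W_l\in\mathbb R^{d_{l-1}\times d_l}$ are initialized with independent standard Gaussian entries.

## 3 Neural Tangent Kernels

If $\theta$ is trained at a rate $\eta>0$ relative to $W$, the tangent kernel of the finite network is
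$$\hat\Theta=\nabla_Wf\,\nabla_Wf^\top+\eta\,\nabla_\theta f\,\nabla_\theta f^\top .$$
To describe its limit we need kernels between two values of $\theta$, that is, between two different sheaves. Starting from $H_0=XX^\top/d$, let $z_l$ be the centered Gaussian field on $\mathbb R^p$ with covariance $\Sigma_l$, where
$$
\begin{aligned}
\Sigma_l(\theta,\theta')&=A_l(\theta)H_{l-1}(\theta,\theta')A_l(\theta')^\top,\\
H_l(\theta,\theta')&=\mathbb E\,\sigma(z_l(\theta))\sigma(z_l(\theta'))^\top,\qquad
\dot H_l(\theta,\theta')=\mathbb E\,\sigma'(z_l(\theta))\sigma'(z_l(\theta'))^\top .
\end{aligned}\tag{2}
$$
Define
$$K_1=\Sigma_1,\qquad K_{l+1}=\Sigma_{l+1}+A_{l+1}(\theta)\,(K_l\odot\dot H_l)\,A_{l+1}(\theta')^\top, \tag{3}$$
and write $K=K_{L+1}$ and $g=z_{L+1}$.

For regular $\sigma$, all these objects are smooth. Indeed, a Gaussian field with smooth covariance has a smooth version whose $C^j$ norms on compact sets have all moments. Differentiating under the expectation in (2) then gives smoothness at the next layer.

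### 3.1 A Random Sheaf Neural Tangent Kernel

Fix $\theta$. Let $x_0\sim\mathcal N(0,H_0)$ and $x_0^a=0$ for $1\le a\le p$. Recursively, let $(z_l,z_l^1,\dots,z_l^p)$ be centered Gaussian with the same second moments as
$$\Big(A_lx_{l-1},\ \big((\partial_aA_l)x_{l-1}+A_lx_{l-1}^a\big)_{a\le p}\Big), \tag{4}$$
and set $x_l=\sigma(z_l)$ and $x_l^a=\sigma'(z_l)\odot z_l^a$. For regular $\sigma$, this is the joint law of $z_l(\theta)$ and its partial derivatives.

**Proposition 3.1.** *Let $\sigma$ be Lipschitz and continuously differentiable outside a finite set. If that set is nonempty, as for ReLU, put $\sigma'=0$ on it and assume that $\Sigma_1,\dots,\Sigma_L$ have positive diagonals at $(\theta,\theta)$. At initialization, as $m\to\infty$,*
$$(f,\hat\Theta)\ \longrightarrow\ \Big(z_{L+1},\ K(\theta,\theta)+\eta\sum_{a=1}^pz_{L+1}^a(z_{L+1}^a)^\top\Big)$$
*in distribution and with all moments. The limiting kernel is not deterministic if the entries of $B_{L+1}$ are separate free parameters and $\Sigma_{L+1}(\theta,\theta)\ne0$.*

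In particular, the expected kernel tends to $K+\eta\sum_a\operatorname{Cov}(z^a_{L+1})$. The second term vanishes when the sheaf and the $B_l$ are frozen. All proofs are in the appendix.

### 3.2 Training Dynamics

Let $\Pi$ be the coordinate projection onto the labelled outputs, and let $y$ be the vector of labels. From a deterministic $\theta_0$, we train on $\ell=\frac12|\Pi(f-y)|^2$ by
$$\tfrac{d}{dt}W(t)=-\nabla_W\ell,\qquad \tfrac d{dt}\hat\theta_t=-\eta\nabla_\theta\ell .$$
Write $\hat f_t$ and $\hat\Theta_t$ for the outputs, including test outputs, and the tangent kernel at time $t$.

The limiting state consists of a parameter $\theta_t$ and a function $F_t:\mathbb R^p\to\mathbb R^q$. The function records what the current weights would predict on every possible sheaf. The equations are
$$F_t=g-\int_0^tK(\cdot,\theta_s)\,r_s\,ds,\qquad \tfrac d{dt}\theta_t=-\eta\,\nabla F_t(\theta_t)^\top r_t,\qquad r_t=\Pi(F_t(\theta_t)-y). \tag{5}$$
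They imply $\frac d{dt}[F_t(\theta_t)]=-\Theta_tr_t$, where
$$\Theta_t=K(\theta_t,\theta_t)+\eta\,\nabla F_t(\theta_t)\nabla F_t(\theta_t)^\top .$$
We measure the error by
$$\mathcal E_m(T)=\sup_{0\le t\le T}\Big(|\hat\theta_t-\theta_t|+|\hat f_t-F_t(\theta_t)|+|\hat\Theta_t-\Theta_t|\Big).$$
Let $\lambda(\theta)$ be the least eigenvalue of the labelled block of $K(\theta,\theta)$. Define a function $\mu$ and an event $\mathcal G$ by
$$\mu(s)=\min_{|\theta-\theta_0|\le s}\sqrt{\lambda(\theta)},\qquad \mathcal G=\Big\{\sqrt\eta\,|r_0|<\int_0^\infty\mu(s)\,ds\Big\}.$$

**Proposition 3.2 (main result).** *Let $\sigma$ be regular. Almost surely, (5) has a unique solution for all $t\ge0$. Fix $\varepsilon,\delta>0$.*

*(a) For each $T<\infty$ and all large $m$, the initial weights can be coupled with $g$ so that*
$$\mathbb P\big(\mathcal E_m(T)>m^{-1/2+\varepsilon}\big)\le\delta .$$

*(b) On $\mathcal G$, the residual $r_t$ decays exponentially and $\theta_t$ converges. For all large $m$ there is a coupling with*
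$$\mathbb P\big(\mathcal G\cap\{\mathcal E_m(\infty)>m^{-1/2+\varepsilon}\}\big)\le\delta .$$

Part (a) needs no nondegeneracy assumption. The exponent $1/2$ cannot be increased in general. For $L=N=d=1$, $X=A_1=A_2=1$ and the identity activation, $\hat\Theta_0=(|W_1|^2+|W_2|^2)/m$ already fluctuates at order $m^{-1/2}$.

### 3.3 Fitting the Labels

The event $\mathcal G$ is certain for a natural class of networks. Let $\deg_{\max}$ be the maximum vertex degree.

**Proposition 3.3.** *Let $\sigma$ be regular and not a polynomial, and let $\mathcal D_l=I-\alpha\tilde L_{\mathcal F_l(\theta)}$ with $0<\alpha<1/2$. Assume that the labelled rows of $R$ are linearly independent, and that so is every set of at most $2k(\deg_{\max}+1)$ rows of $X$.*

*(a) Suppose the singular values of all $B_l(\theta)$ lie in a fixed compact subset of $(0,\infty)$. Then $\lambda_*=\inf_\theta\lambda(\theta)>0$. For all labels and all $\eta>0$, we have $\mathbb P(\mathcal G)=1$ and $|r_t|\le e^{-\lambda_*t}|r_0|$.*

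*(b) The condition on the $B_l$ cannot be dropped. For every $\eta>0$ there is an example with $B_1$ unconstrained and $\lambda(\theta_0)>0$ in which, with positive probability, $r_t$ converges to a nonzero vector.*

Part (a) applies to orthogonal $B_l$ and arbitrary restriction maps. The condition on $X$ holds for generic features once $d\ge2k(\deg_{\max}+1)$, whatever the number of vertices.

### 3.4 Separation from Kernel Methods

Training the $B_l$ alone is enough to leave the class of kernel methods. Let $e_0,e_1$ be the standard basis of $\mathbb R^2$. For $x\in\{0,1\}^L$, put $x_{L+1}=1$ and define a sheaf $\mathcal F_x$ on the path $v_0,\dots,v_{L+1}$. Its vertex stalks are $\mathbb R^2$ and its edge stalks are $\mathbb R$. On the edge $v_{l-1}v_l$, the restriction maps are $e_{x_l}^\top$ from $v_{l-1}$ and $e_0^\top$ from $v_l$.

Use $\mathcal D=I-\alpha L_{\mathcal F_x}$ with any $\alpha>0$. The signal has one channel, equal to $\tau e_0$ at $v_0$ and zero elsewhere. The readout is the $e_0$ coordinate at $v_{L+1}$, divided by $\tau\alpha^{L+1}$. We train $W$ and all entries of $B_1,\dots,B_{L+1}$, starting from $B_l=I$.

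The label of $\mathcal F_x$ is $\chi_S(x)=(-1)^{\sum_{l\in S}x_l}$, for an unknown $S\subseteq\{1,\dots,L\}$. The $n$ training inputs are independent with law $\nu$. Under $\nu$, with probability $1-1/L$ the input is uniform on $\{0,1\}^L$, and otherwise it is uniform on the $L+1$ points with at most one nonzero entry.

By a *kernel method* we mean any rule that returns a predictor in the span of $h_0,\mathsf k(\cdot,x^1),\dots,\mathsf k(\cdot,x^n)$. The offset $h_0$ and the kernel $\mathsf k$ may be random and may depend on the training inputs $x^i$, but not on $S$ or the labels.

**Proposition 3.4.** *Let $\sigma$ be regular with $\sigma(0)=0$ and $\sigma'(0)=1$, and let $\varepsilon,\delta\in(0,1)$.*

*(a) If $n\ge L(L+1)\log(2(L+1)/\delta)$, there are $T,\tau,m_0>0$ such that, for every $S$ and every $m\ge m_0$,*
$$\mathbb P\Big(\max_{x\in\{0,1\}^L}|\hat f_T(x)-\chi_S(x)|\le\varepsilon\Big)\ge1-\delta .$$

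*(b) For every $n$ and every kernel method, there is an $S$ for which the expected squared error under $\nu$ is at least $(1-1/L)(1-(n+1)2^{-L})$.*

Parities under mixed input laws were used for other architectures by Daniely & Malach (2020), Malach et al. (2021) and Abbe et al. (2023). Part (b) is the standard dimension bound (see Hsu, 2021). The new statement is (a), which concerns unmodified gradient flow in the tangent kernel scaling at arbitrarily large width.

## 4 Discussion

### 4.1 Relationship to the Frozen Kernel

For frozen $\theta$, recursion (3) has the form found for graphs by Du et al. (2019) and Sabanayagam et al. (2023), and we claim no novelty for it.

The formula of Gebhart (2022) instead separates diffusion from activation using entrywise powers of $\mathcal D\mathcal D^\top$. That separation fails in general. Take the constant sheaf on one edge, with $\mathcal D$ exchanging the two vertices, $X=\mathbf 1$, $L=1$ and the identity activation. The two outputs are the same function of $W$, and the kernel is $2\cdot\mathbf 1\mathbf 1^\top$. The entrywise formula gives $I+\mathbf 1\mathbf 1^\top$. Proposition 3.1 therefore corrects that result as well as extending it.

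### 4.2 Relationship to Diffusion Kernels

A frozen sheaf determines a single diffusion kernel. System (5) moves through a family of such kernels under the influence of the labels, and it remembers earlier sheaves through $K(\cdot,\theta_s)$. Propositions 3.3(b) and 3.4 show that this motion can either prevent learning or reduce the sample size exponentially. With $k=1$, Propositions 3.1 and 3.2 also cover graph convolutional networks with learned edge weights or filter coefficients.

### 4.3 Limitations

ReLU is covered only at initialization. We do not treat restriction maps computed from the wide hidden features, and we do not track how the constants depend on depth or data size. Proposition 3.4 concerns sample size only. For nonlinear activations it uses a small signal scale $\tau$.

## References

- E. Abbe, E. Cornacchia, A. Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. arXiv:2306.16921, 2023.
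- A. Basteri, D. Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. arXiv:2203.07379, 2022.
- C. Bodnar, F. Di Giovanni, B. Chamberlain, P. Liò, M. Bronstein. Neural sheaf diffusion. NeurIPS, 2022.
- A. Daniely, E. Malach. Learning parities with neural networks. arXiv:2002.07400, 2020.
- S. Du, K. Hou, B. Póczos, R. Salakhutdinov, R. Wang, K. Xu. Graph neural tangent kernel. arXiv:1905.13192, 2019.
- S. Favaro, B. Hanin, D. Marinucci, I. Nourdin, G. Peccati. Quantitative CLTs in deep neural networks. arXiv:2307.06092, 2023.
- T. Gebhart. Graph convolutional networks from the perspective of sheaves and the neural tangent kernel. arXiv:2208.09309, 2022.
- J. Hansen, T. Gebhart. Sheaf neural networks. NeurIPS Workshop on TDA and Beyond, 2020.
- J. Hansen, R. Ghrist. Toward a spectral theory of cellular sheaves. J. Appl. Comput. Topol., 2019.
- D. Hsu. Dimension lower bounds for linear approaches to function approximation. Note, 2021.
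- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. arXiv:1806.07572, 2018.
- E. Littwin, O. Saremi, S. Zhai, V. Thilak, H. Goh, J. Susskind, G. Yang. Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. arXiv:2107.00364, 2021.
- C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models. NeurIPS, 2020.
- E. Malach, P. Kamath, E. Abbe, N. Srebro. Quantifying the benefit of using differentiable learning over tangent kernels. arXiv:2103.01210, 2021.
- S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.
- M. Sabanayagam, P. Esser, D. Ghoshdastidar. Analysis of convolutions, non-linearity and depth in graph neural networks using neural tangent kernel. TMLR, 2023.
- G. Yang, E. Littwin. Tensor programs IIb. ICML, 2021.

## A Proof of Proposition 3.1

Write $Y=O_*(a_m)$ if $(\mathbb E|Y|^s)^{1/s}=O(a_m)$ for every finite $s\ge1$. We use the standard bound $\|W_l\|_{\rm op}=O_*(\sqrt m)$.

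**Forward derivatives.** Let $V$ be an independent copy of $W$. A superscript $a$ denotes $\partial/\partial\theta_a$, and a superscript $*$ denotes the derivative with respect to $W$ in direction $V$. The chain rule gives
$$Z_l^a=\frac{((\partial_aA_l)X_{l-1}+A_lX_{l-1}^a)W_l}{\sqrt{d_{l-1}}},\qquad Z_l^*=\frac{A_l(X_{l-1}^*W_l+X_{l-1}V_l)}{\sqrt{d_{l-1}}}. \tag{6}$$
The columns of the stacked matrix $(X_l,X_l^a,X_l^*)$ are obtained from those of $(Z_l,Z_l^a,Z_l^*)$ by the map
$$\psi(z,z^a,z^*)=(\sigma(z),\ \sigma'(z)\odot z^a,\ \sigma'(z)\odot z^*),$$
which has linear growth. Let $\hat M_l$ be the average of $\xi\xi^\top$ over the columns $\xi$ of $(X_l,X_l^a,X_l^*)$. Put $\Psi(\Gamma)=\mathbb E_{\mathcal N(0,\Gamma)}\psi\psi^\top$.

Given $(W_j,V_j)_{j<l}$, the columns of $(Z_l,Z_l^a,Z_l^*)$ are independent centered Gaussians. By (1) and (6), their common covariance is $\Lambda_l(\hat M_{l-1})$ for a linear map $\Lambda_l$ that does not depend on $m$. The Marcinkiewicz–Zygmund inequality, applied conditionally, gives by induction
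$$\hat M_l=O_*(1),\qquad \hat M_l=\Psi(\Lambda_l(\hat M_{l-1}))+O_*(m^{-1/2})\qquad(1\le l\le L). \tag{7}$$

Define $M_0=\hat M_0$, $\Gamma_l=\Lambda_l(M_{l-1})$ and $M_l=\Psi(\Gamma_l)$. Under $\mathcal N(0,\Gamma_l)$, the vector $(z,z^a)$ has the law specified by (4). Moreover, $z^*$ is independent of it and has covariance $K_l$. This is clear for $l=1$. If it holds at layer $l$, then $\sigma'(z)\odot z^*$ has second moment $K_l\odot\dot H_l$ and is orthogonal to the other components of $\psi$. Equations (6) and (3) then give the claim at layer $l+1$.

The discontinuities of $\psi$ form a null set under $\mathcal N(0,\Gamma_l)$, so $\Psi$ is continuous at $\Gamma_l$. By (7), $\hat M_l\to M_l$ in probability, and hence in every $L^s$.

If $\sigma$ is regular, the second derivatives of $\psi\psi^\top$ grow at most quadratically. Gaussian interpolation then gives $|\Psi(\Gamma)-\Psi(\Gamma')|\le C(1+|\Gamma|+|\Gamma'|)|\Gamma-\Gamma'|$. In that case $\hat M_l=M_l+O_*(m^{-1/2})$.

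**The weight kernel.** Let $J_i$ be the Jacobian of row $i$ of $X_L$ with respect to $(W_1,\dots,W_L)$. Using (6) in an arbitrary direction of unit norm, together with $|X_l|=O_*(\sqrt m)$, we get $\|J_i\|_{\rm op}=O_*(1)$. Also,
$$\nabla_Wf\,\nabla_Wf^\top=A_{L+1}\big(X_LX_L^\top/m+Q\big)A_{L+1}^\top,\qquad Q_{ij}=\tfrac1mW_{L+1}^\top J_iJ_j^\top W_{L+1}.$$
The $m\times m$ matrix $J_iJ_j^\top$ is independent of $W_{L+1}$ and has Frobenius norm $O_*(\sqrt m)$. The moment bound for Gaussian quadratic forms gives
$$Q_{ij}=\tfrac1m\operatorname{tr}(J_iJ_j^\top)+O_*(m^{-1/2})=\mathbb E_V\big[\tfrac1m(X_L^*X_L^{*\top})_{ij}\big]+O_*(m^{-1/2}).$$
By the convergence of $\hat M_L$ and Jensen's inequality, $Q\to K_L\odot\dot H_L$ in every $L^s$. Hence $\nabla_Wf\nabla_Wf^\top\to K(\theta,\theta)$ in every $L^s$.

The vector $(f,\partial_af)$ is conditionally Gaussian, and its conditional covariance converges in every $L^s$ to the covariance of $(z_{L+1},z^a_{L+1})$. This proves the stated convergence.

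Since $f$ is linear in $B_{L+1}$, we have $f=\sum_a\theta_a\partial_af$, where the sum is over the entries of $B_{L+1}$ when these are free. The identity passes to the limit. If $\Sigma_{L+1}\neq0$, some $z^a_{L+1}$ is therefore a nonzero centered Gaussian, and $\sum_a|z_{L+1}^a|^2$ is not constant. ∎

For regular $\sigma$, apply this proof to the operators $A_l(\theta)\oplus A_l(\theta')$ and two stacked copies of $X$. It gives
$$\nabla_Wf(\theta,W)\nabla_Wf(\theta',W)^\top=K(\theta,\theta')+O_*(m^{-1/2}), \tag{8}$$
with constants uniform for $\theta,\theta'$ in a compact set.

## B Proof of Proposition 3.2

Fix a closed cube $U\subset\mathbb R^p$ and $\rho>0$, and let $W$ denote the initial weights. Write $Y\lesssim a_m$ if $Y=O_*(m^\varepsilon a_m)$ for every $\varepsilon>0$. This relation respects sums and products. The maximum of $O(m)$ variables that are uniformly $O_*(1)$ is $\lesssim1$.

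We use the following consequence of Sobolev embedding and interpolation. On a cube, for each $\kappa\in(0,1)$ there are $j$ and $C$ with
$$\|h\|_{C^1}\le C\|h\|_{L^2}^{1-\kappa}\|h\|_{C^j}^{\kappa}. \tag{9}$$

### B.1 The kernel between two sheaves is stable

Put $\hat K_w(\theta,\theta')=\nabla_Wf(\theta,W+w)\nabla_Wf(\theta',W+w)^\top$.

**Lemma B.1.** *We have $\|f(\cdot,W)\|_{C^j(U)}\lesssim1$ for every $j$, and*
$$\sup_{|w|\le\rho}\|\hat K_w-K\|_{C^1(U\times U)}\lesssim m^{-1/2}.$$

*Proof.* Stack all $\theta$-derivatives of $Z_l$ and $X_l$ of order at most $j$ into matrices $\mathsf Z_l$ and $\mathsf X_l$. By the product and chain rules,
$$\mathsf Z_l=\mathsf A_l(\theta)\mathsf X_{l-1}W_l/\sqrt{d_{l-1}},\qquad \mathsf X_l=\phi(\mathsf Z_l). \tag{10}$$
Here $\mathsf A_l$ is smooth, $\phi$ acts on each column, and $\phi$ and its derivative have polynomial growth.

Conditional Gaussianity shows by induction that each entry of $\mathsf Z_l(\theta,W)$ is $O_*(1)$, uniformly for $\theta\in U$. Use this at order $j+1$, together with the embedding $W^{1,s}(U)\subset C(U)$ for $s>p$. It follows that the supremum over $U$ of each entry is $O_*(1)$. This proves the first claim, and shows that the maximum over all entries and all $\theta\in U$ is $\lesssim1$.

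Next, on the ball $|w|\le\rho$, the map $w\mapsto\mathsf Z_l(\theta,W+w)$ has a Lipschitz constant $\lesssim1$, simultaneously for all $\theta\in U$. This is clear for $l=1$. If it holds at layer $l$, then the entries of $\mathsf Z_l$ are $\lesssim1$ throughout the ball. So are the entries of $\mathsf X_l$ and its Lipschitz constant. Since $|\mathsf X_l|$ and $\|W_{l+1}+w_{l+1}\|_{\rm op}$ are $\lesssim\sqrt m$, (10) gives the claim at layer $l+1$. At the output layer this bounds every $\nabla_W\partial^\beta_\theta f$ with $|\beta|\le j$, so
$$\sup_{|w|\le\rho}\|\hat K_w\|_{C^j(U\times U)}\lesssim1\quad\text{for every }j. \tag{11}$$

Now fix $\theta\in U$ and an output $f_i$. The next estimate follows the idea of the Hessian bound of Liu et al. (2020). The backpropagated gradients satisfy $G_{L+1}=e_i$ and
$$P_l=\frac{A_{l+1}^\top G_{l+1}W_{l+1}^\top}{\sqrt m},\qquad G_l=\sigma'(Z_l)\odot P_l,\qquad \nabla_{W_l}f_i=\frac{(A_lX_{l-1})^\top G_l}{\sqrt{d_{l-1}}}.$$
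Thus $|G_l|\lesssim1$. Given $W_1,\dots,W_L$, the matrix $P_l$ is the image of $W_{L+1}$ under a linear map of norm $\lesssim m^{-1/2}$. Its entries are conditionally Gaussian, so its largest absolute entry satisfies $\|P_l\|_{\max}\lesssim m^{-1/2}$.

Let $\Delta$ denote the change from $W$ to $W+w$. Then $\Delta G_{L+1}=0$ and
$$|\Delta G_l|\le C\|P_l\|_{\max}|\Delta Z_l|+\frac C{\sqrt m}\Big(|\Delta G_{l+1}|\,\|W_{l+1}+w_{l+1}\|_{\rm op}+\rho|G_{l+1}|\Big).$$
Downward induction gives $\sup_w|\Delta G_l|\lesssim m^{-1/2}$. Since $\Delta X_0=0$ and $\sup_w|\Delta X_l|\lesssim1$, we obtain $\sup_w|\Delta\nabla_Wf|\lesssim m^{-1/2}$, with constants uniform for $\theta\in U$.

Combining this with (8) and integrating over $U\times U$ gives $\sup_w\|\hat K_w-K\|_{L^2}\lesssim m^{-1/2}$. Inequalities (9) and (11) finish the proof. ∎

### B.2 Coupling the initial field

We adapt the layerwise coupling of Basteri & Trevisan (2022) to random fields. Functional bounds of this kind for fully connected networks appear in Favaro et al. (2023).

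**Lemma B.2.** *There are couplings of $W$ and $g$ such that, for every $\varepsilon>0$,*
$$\mathbb P\big(\|f(\cdot,W)-g\|_{C^1(U)}>m^{-1/2+\varepsilon}\big)\to0 .$$

*Proof.* Unmarked norms and inner products in this proof are those of $L^2(U)$. Fix $0<\kappa<1/2$. Let $\xi_1,\dots,\xi_m$ be independent copies of the field $\xi=A_{l+1}\sigma(z_l)$, and put
$$\mathcal S=\mathbb E\,\xi\otimes\xi,\qquad \hat{\mathcal S}=\tfrac1m\sum_c\xi_c\otimes\xi_c .$$
We first show that
$$\mathbb E\|\hat{\mathcal S}^{1/2}-\mathcal S^{1/2}\|_{\rm HS}^2\le Cm^{-1+2\kappa}. \tag{12}$$

Let $(\varphi_i)$ be an orthonormal eigenbasis of $\mathcal S$, with eigenvalues $s_i$. The sum of all but the $n$ largest eigenvalues is at most the mean squared distance from $\xi$ to any $n$-dimensional subspace. Every $C^j$ norm of $\xi$ has all moments, so polynomial approximation shows that the eigenvalues decay faster than any power.

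Directions with $s_i=0$ are almost surely orthogonal to $\xi$ and contribute nothing to (12). For $s_i>0$, Hölder's inequality gives
$$\mathbb E\|(\hat{\mathcal S}-\mathcal S)\varphi_i\|^2\le\tfrac1m\mathbb E\big[\|\xi\|^2\langle\xi,\varphi_i\rangle^2\big]\le\tfrac1m\mathbb E\big[\|\xi\|^{2+2\kappa}|\langle\xi,\varphi_i\rangle|^{2-2\kappa}\big]\le\tfrac Cms_i^{1-\kappa}.$$
Expand $\varphi_i$ in an eigenbasis of $\hat{\mathcal S}$ and use $(\sqrt a-\sqrt b)^2\le\min\{a+b,(a-b)^2/b\}$. This yields
$$\mathbb E\|(\hat{\mathcal S}^{1/2}-\mathcal S^{1/2})\varphi_i\|^2\le\min\{2s_i,\ Cm^{-1}s_i^{-\kappa}\}\le Cm^{-1+2\kappa}s_i^{\kappa+2\kappa^2}.$$
Summing over $i$ proves (12).

We now construct, layer by layer, independent copies $z_{l,c}$ of $z_l$, for $c\le d_l$. They will be independent of the later weights and satisfy
$$\mathbb E\|Z_l[\cdot,c]-z_{l,c}\|^2\le Cm^{-1+2\kappa}. \tag{13}$$
For $l=1$, take the columns of $Z_1$.

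Given layer $l$, set $\xi_c=A_{l+1}\sigma(z_{l,c})$ and $\mathcal Ta=m^{-1/2}\sum_ca_c\xi_c$ for $a\in\mathbb R^m$. Integrating over $W_{l+1}$, the Lipschitz property of $\sigma$ and (13) give
$$\mathbb E\|Z_{l+1}[\cdot,c]-\mathcal TW_{l+1}[\cdot,c]\|^2\le Cm^{-1+2\kappa}.$$
Take the polar decomposition $\mathcal T=\hat{\mathcal S}^{1/2}O$, where $O$ is a partial isometry. With fresh independent white noises $\zeta'_c$ on $L^2(U)$, put
$$\zeta_c=OW_{l+1}[\cdot,c]+(I-OO^*)\zeta_c',\qquad z_{l+1,c}=\mathcal S^{1/2}\zeta_c .$$
Given the earlier layers, the $\zeta_c$ are independent white noises. Hence the $z_{l+1,c}$ are independent copies of $z_{l+1}$. Since $\hat{\mathcal S}^{1/2}\zeta_c=\mathcal TW_{l+1}[\cdot,c]$, (12) proves (13) at layer $l+1$.

At the output layer, (13) reads $\mathbb E\|f(\cdot,W)-g\|^2\le Cm^{-1+2\kappa}$, and the coupling does not depend on $\kappa$. Markov's inequality, (9) and the first claim of Lemma B.1 give the result. Finally, extend $g$ outside $U$ using its conditional law. ∎

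### B.3 Finite times

System (5) is a locally Lipschitz differential equation for $(F,\theta)\in C^2(U)\times\operatorname{int}U$. Along it,
$$-\tfrac d{dt}\tfrac12|r_t|^2=r_t^\top K(\theta_t,\theta_t)r_t+\eta^{-1}|\tfrac d{dt}\theta_t|^2 .$$
Hence $|r_t|\le|r_0|$ and $|\theta_t-\theta_0|\le\sqrt{\eta t}\,|r_0|$, and $F_t$ is bounded in $C^2(U)$ on bounded time intervals. Enlarging $U$ gives global existence and uniqueness.

Put $\hat r_t=\Pi(\hat f_t-y)$ and $w(t)=W(t)-W$. The energy identity for the finite network gives the same bounds on $\hat r_t$ and $\hat\theta_t$, and also $|w(t)|\le\sqrt t\,|\hat r_0|$. The field $\hat F_t=f(\cdot,W(t))$ satisfies exactly
$$\hat F_t=\hat F_0-\int_0^t\hat K_{w(s)}(\cdot,\hat\theta_s)\hat r_s\,ds,\qquad \tfrac d{dt}\hat\theta_t=-\eta\nabla\hat F_t(\hat\theta_t)^\top\hat r_t. \tag{14}$$

We may assume $\varepsilon<1$. Put $a_m=m^{-1/2+\varepsilon/2}$. By the two lemmas, for given $U$ and $\rho$ there is an $M$ such that, for large $m$, the following event has probability at least $1-\delta/2$:
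$$\|g\|_{C^2(U)}\le M,\qquad\|\hat F_0-g\|_{C^1(U)}\le a_m,\qquad\sup_{|w|\le\rho}\|\hat K_w-K\|_{C^1(U\times U)}\le a_m. \tag{15}$$

Work on this event. Consider a time interval, starting at zero, on which $\theta_t,\hat\theta_t\in U$, $|w(t)|\le\rho$ and $\int(|r_t|+|\hat r_t|)\,dt\le M'$. By (5) and (14), $\|F_t\|_{C^2(U)}$ and $\|\hat F_t\|_{C^1(U)}$ are bounded there. Set
$$\omega_t=a_m+\|\hat F_t-F_t\|_{C^1(U)}+|\hat\theta_t-\theta_t| .$$
The bounds on the two fields and the smoothness of $K$ give
$$|\hat f_t-F_t(\theta_t)|+|\nabla\hat F_t(\hat\theta_t)-\nabla F_t(\theta_t)|+|\hat\Theta_t-\Theta_t|\le C\omega_t. \tag{16}$$
Subtracting (5) from (14) then gives
$$\omega_t\le2a_m+C\int_0^t\big(|\hat r_s-r_s|+|r_s|\,\omega_s\big)\,ds. \tag{17}$$
These constants depend on the interval only through $M'$.

To prove (a), choose $M_0$ with $\mathbb P(|r_0|>M_0)\le\delta/2$. Take $\rho=\sqrt T(M_0+1)$, and let the interior of $U$ contain the closed ball of radius $\sqrt\eta\,\rho$ about $\theta_0$. On the intersection of (15) with $\{|r_0|\le M_0\}$, the interval $[0,T]$ meets the conditions above. By (16), (17) and Grönwall's inequality, $\mathcal E_m(T)\le Ca_m$. This is at most $m^{-1/2+\varepsilon}$ for large $m$.

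### B.4 All times

We use a weighted version of the usual path-length argument (compare Oymak & Soltanolkotabi, 2019). If $\mu(0)=0$, then $\mathcal G$ is empty. Otherwise choose $s_*,\gamma>0$ with $\mu(s_*)>0$ such that, with $I_*=\int_0^{s_*}\mu$, the event
$$\mathcal G'=\{\sqrt\eta\,|r_0|\le I_*-\gamma\}$$
satisfies $\mathbb P(\mathcal G\setminus\mathcal G')\le\delta/2$. Let the interior of $U$ contain the closed ball of radius $s_*$ about $\theta_0$, and put $\rho=I_*/(\sqrt\eta\,\mu(s_*))$. Work on the intersection of $\mathcal G'$ with (15).

Stop the finite flow when $|\hat\theta_t-\theta_0|=s_*$ or $|w(t)|=\rho$. Define its speed $v_t\ge0$ by
$$v_t^2=\hat r_t^\top\hat\Theta_t\hat r_t=|\tfrac d{dt}W(t)|^2+\eta^{-1}|\tfrac d{dt}\hat\theta_t|^2 .$$
By (15), $v_t\ge c_m\mu(|\hat\theta_t-\theta_0|)\,|\hat r_t|$ for a deterministic sequence $c_m\to1$. The flow is stationary if $\hat r_t=0$, and otherwise $-\frac d{dt}|\hat r_t|=v_t^2/|\hat r_t|$. Therefore, for large $m$,
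$$\int_0^t\mu(|\hat\theta_s-\theta_0|)\,v_s\,ds\le|\hat r_0|/c_m<I_*/\sqrt\eta .$$
Reaching $|\hat\theta_t-\theta_0|=s_*$ would make the left side at least $I_*/\sqrt\eta$. Reaching $|w(t)|=\rho$ would make it at least $\mu(s_*)\rho=I_*/\sqrt\eta$. So the flow is never stopped. The same argument with $v_t^2=r_t^\top\Theta_tr_t$ shows that $|\theta_t-\theta_0|<s_*$ on $\mathcal G'$.

With $\bar\lambda=\mu(s_*)^2/2$, the labelled blocks of $\Theta_t$ and $\hat\Theta_t$ are thus at least $\bar\lambda I$ for all $t$. Both residuals are at most $Ce^{-\bar\lambda t}$. Consequently (16) and (17) hold on $[0,\infty)$, and $\theta_t$ has integrable speed. The conclusions about $r_t$ and $\theta_t$ hold on all of $\mathcal G$, because events of the form $\mathcal G'$ exhaust it.

Finally,
$$\tfrac d{dt}(\hat r_t-r_t)=-\Pi\hat\Theta_t(\hat r_t-r_t)-\Pi(\hat\Theta_t-\Theta_t)r_t ,$$
so (16) gives
$$|\hat r_t-r_t|\le a_me^{-\bar\lambda t}+C\int_0^te^{-\bar\lambda(t-s)}|r_s|\,\omega_s\,ds .$$
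Integrating this and substituting in (17), we get $\omega_t\le Ca_m+C\int_0^t|r_s|\,\omega_s\,ds$. Since $\int_0^\infty|r_s|\,ds\le C$, Grönwall's inequality gives $\sup_t\omega_t\le Ca_m$. This proves (b). ∎

## C Proof of Proposition 3.3

**(a)** The spectrum of $\mathcal D_l$ lies in $[1-2\alpha,1]$. Hence every $\mathcal D_l(I\otimes B_l)$ lies in a fixed compact set $\mathcal A$ of invertible matrices with at most $k(\deg_{\max}+1)$ nonzero entries per row.

By the Schur product theorem, $K(\theta,\theta)\succeq\Sigma_{L+1}(\theta,\theta)$. The right side is a continuous function of the $L+1$ layer operators. By compactness, it suffices to show that its labelled block is positive definite for every choice of these operators in $\mathcal A$.

A nontrivial combination of at most two rows of $A_1$ is a nonzero vector with at most $2k(\deg_{\max}+1)$ nonzero entries. The rows $v_1,\dots,v_N$ of $A_1X$ are therefore nonzero and pairwise linearly independent.

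Suppose $c^\top H_1c=0$. Then $\sum_ic_i\sigma(v_i\cdot w)=0$ for all $w\in\mathbb R^d$. We use the classical differentiation argument for ridge functions. For each $i\ge2$, choose $u_i$ with $u_i\cdot v_i=0$ and $u_i\cdot v_1\ne0$. Differentiating along $u_2,\dots,u_N$ gives $c_1\sigma^{(N-1)}\equiv0$. Since $\sigma$ is not a polynomial, $c_1=0$. The same holds for every coordinate, so $H_1\succ0$.

If $H_{l-1}\succ0$, then $\Sigma_l\succ0$, and the same argument with the rows of $\Sigma_l^{1/2}$ gives $H_l\succ0$. The labelled rows of $A_{L+1}$ are linearly independent, so the labelled block of $A_{L+1}H_LA_{L+1}^\top$ is positive definite. Thus $\lambda_*>0$ and $\int_0^\infty\mu=\infty$. The decay bound follows from $\frac d{dt}r_t=-\Pi\Theta_tr_t$.

**(b)** Take two isolated vertices, $k=L=1$, $X=\sqrt2I_2$, $R=\Pi=I_2$, $\sigma=\cos$ and $y=(1,-1)^\top$. Let $B_1=\theta\in\mathbb R$ and $B_2=1$.

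Here $z_1(\theta)=\theta\xi$ with $\xi\sim\mathcal N(0,I_2)$. The kernels $\Sigma_2$ and $K$ are even in each argument, and
$$\Sigma_2(\theta,0)=K(\theta,0)=e^{-\theta^2/2}\mathbf 1\mathbf 1^\top .$$
So $F_t$ is even, $F_t(0)=u_t\mathbf 1$ for a scalar $u_t$, and $K(\cdot,0)y=0$.

The field $\tilde g(\theta)=g(\theta)-u_0e^{-\theta^2/2}\mathbf 1$ is independent of $u_0\sim\mathcal N(0,1)$. The Gaussian variable $y^\top g''(0)=y^\top\tilde g''(0)$ has variance $\mathbb E(\xi_1^2-\xi_2^2)^2>0$. Hence there is an $M$ such that, for every $\theta_0\in(0,1/2)$, the following event has positive probability:
$$\|g\|_{C^3[-1,1]}\le M,\qquad y^\top g''(0)\le-4,\qquad|u_0|\le\theta_0 .$$

On this event, run (5) for as long as $\|F_t-g\|_{C^3[-1,1]}\le1$ and $|u_t|,|\theta_t|\le2\theta_0$. During that time, $y^\top F_t''(0)\le-2$ and $r_t=u_t\mathbf 1-y+O(\theta_t^2)$. With constants depending only on $M$ and $\eta$, it follows that
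$$\tfrac d{dt}\theta_t=\eta\theta_t\big(y^\top F_t''(0)+O(\theta_0)\big),\qquad\tfrac d{dt}u_t=-2u_t+O(\theta_t^2),\qquad\|\partial_tF_t\|_{C^3}=O(|u_t|+\theta_t^2).$$
For small $\theta_0$, the first equation gives $|\theta_t|\le\theta_0e^{-\eta t}$. The second then gives $|u_t|\le\theta_0+O(\theta_0^2)$ and $\int|u_t|\,dt=O(\theta_0)$. The third gives $\|F_t-g\|_{C^3}=O(\theta_0)$.

The three constraints therefore hold for all time. Thus $\theta_t,u_t\to0$ and $r_t\to-y$. On the other hand, $\lambda(\theta_0)>0$ by the proof of (a). ∎

## D Proof of Proposition 3.4

**(a)** Each point with at most one nonzero entry has $\nu$-mass at least $1/(L(L+1))$. By a union bound, the sample contains all $L+1$ such points with probability at least $1-\delta/2$. Fix such a sample, and include all $2^L$ sheaves as test inputs.

*Reduction for the identity activation.* Put $b_{l,j}=e_j^\top B_le_0$ and $c=b_{L+1,1}$. The $(v_l,v_{l-1})$ block of $\mathcal D$ is $\alpha e_0e_{x_l}^\top$, and only one walk of length $L+1$ leads from $v_0$ to $v_{L+1}$. Equations (2) and (3) give
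$$g=u_0\Phi,\qquad K(\theta,\theta')=(L+1)\Phi(\theta)\Phi(\theta')^\top,\qquad\Phi_x=c\prod_{l\le L}b_{l,x_l},$$
with $u_0\sim\mathcal N(0,1)$. Thus $F_t=u_t\Phi$, and (5) is gradient flow for the model
$$h(x)=uc\prod_{l\le L}b_{l,x_l}.$$
The learning rate is $L+1$ for $u$ and $\eta$ for the other variables. Initially $b_{l,0}=1$ and $b_{l,1}=c=0$.

Changing the sign of $b_{l,1}$ for each $l\in S$ preserves the initial state and reduces the problem to labels equal to one. Changing the signs of both $u$ and $c$ lets us assume $u_0>0$.

Denote the variables by $\beta_j$ and their rates by $\eta_j$, and put $h_i=h(x^i)$. Each $h_i$ is a product of distinct variables, so
$$\tfrac d{dt}\beta_j=\eta_j\sum_i(1-h_i)\,\partial_jh_i=\eta_j\Big(\sum_i\partial_jh_i-\beta_j\sum_i(\partial_jh_i)^2\Big). \tag{18}$$

*Positivity.* On the face $\beta_j=0$ of the nonnegative orthant, the right side of (18) is nonnegative. The orthant is therefore invariant. Variation of constants in (18) shows that $u$ and all $b_{l,0}$ stay positive. The sample point $0$ then forces $c>0$ for $t>0$. The sample point $\mathbf 1_l$, whose only nonzero entry is in position $l$, then forces $b_{l,1}>0$ for $t>0$.

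*Convergence.* On the open orthant, define
$$\mathcal V=\sum_j\eta_j^{-1}\big(\tfrac12\beta_j^2\log\beta_j-\tfrac14\beta_j^2\big).$$
By (18),
$$\tfrac d{dt}\mathcal V=\sum_i(1-h_i)\,h_i\log h_i\le0 .$$
Each summand of $\mathcal V$ is bounded below and tends to infinity with $\beta_j$. So the variables stay bounded, and $\partial_jh_i\le C$ along the trajectory.

If $\beta_j<1/C$, then every $h_i$ containing $\beta_j$ is less than one, and $\frac d{dt}\beta_j\ge0$. Hence $\beta_j(t)\ge\min\{\beta_j(1),1/C\}$ for $t\ge1$. The trajectory thus remains in a compact subset of the open orthant, and LaSalle's principle gives $h_i\to1$ for all $i$. For every $x\in\{0,1\}^L$,
$$h(x)=h(0)\prod_{l\le L:\,x_l=1}\frac{h(\mathbf 1_l)}{h(0)}\ \longrightarrow\ 1 .$$
Choose $T$ so that the error at time $T$ is at most $\varepsilon/3$ with probability at least $1-\delta/6$ over $u_0$.

*General activations and finite width.* The network with scale $\tau$ is the same function of $(\theta,W)$ as the network with scale one and activation
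$$\sigma_\tau(z)=\sigma(\tau z)/\tau=z\int_0^1\sigma'(s\tau z)\,ds .$$
This function is jointly smooth in $(\tau,z)$, its derivatives have polynomial growth, and $\sigma_0$ is the identity. Running (2) and (3) with index $(\theta,\tau)$ therefore produces jointly smooth fields and kernels. In particular, as $\tau\to0$, we have $g_\tau\to g_0$ almost surely and $K_\tau\to K_0$, in $C^2$ on compact sets.

The comparison (16)–(17) applies with $(g_\tau,K_\tau)$ in place of $(\hat F_0,\hat K)$. So for small $\tau$, the limiting predictions at time $T$ are within $\varepsilon/3$ of those for $\tau=0$, with probability at least $1-\delta/6$. For that $\tau$ and large $m$, Proposition 3.2(a) adds an error of at most $\varepsilon/3$, with probability at least $1-\delta/6$. There are finitely many samples of size $n$ and finitely many sets $S$, so $T$, $\tau$ and $m_0$ can be chosen to work for all of them.

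**(b)** Condition on the training inputs, the offset and the kernel. The predictor lies in a space of dimension at most $n+1$ that does not depend on $S$. Let $P$ be the orthogonal projection onto that space in $L^2$ of the uniform measure on $\{0,1\}^L$. The functions $\chi_S$ form an orthonormal basis, so
$$2^{-L}\sum_S\|\chi_S-P\chi_S\|^2=1-2^{-L}\operatorname{tr}P\ge1-(n+1)2^{-L}.$$
The measure $\nu$ dominates $1-1/L$ times the uniform measure. Taking expectations and choosing the worst $S$ proves the bound. ∎
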